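# The Model-Error Margin of Finite-Step Feedback for Fully Actuated Plants with One Real Unstable Pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system $x^+=ax+u+f(x)$ in $\mathbb R^n$, where the real pole $a$ is known, $|a|>1$, and $f$ is an unknown Lipschitz map with $f(0)=0$. States are measured exactly, and inputs are committed in blocks of $M$ steps, as in designs based on finite-step control Lyapunov functions. The available certificate for such designs admits Lipschitz constants of order $|a|^{-M}$. We prove that the margin of the best deterministic controller, with unrestricted learning, is $|a|^{-M/m(a)}$ up to a polynomial factor, for an explicitly defined integer $m(a)\le4$. With $\varphi$ the golden ratio, $m(a)=1$ exactly when $a>1$ or $a<-\varphi$. On $[-\varphi,-1)$ we have $m(a)=2$, except at an infinite sequence of algebraic integers where $m(a)\ge3$. A linear feedback without memory attains the exponent. For $m(a)=1$ we also obtain the exact asymptotic margin, in which learning contributes a factor of order $(M^2/\ln M)^{1/n}$.

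## I. Introduction

We study how much model error a controller can tolerate when it applies $M$ inputs before using another measurement. This is the mode of operation of designs based on a finite-step control Lyapunov function (fs-CLF) [1], [2]. Noroozi [1, Thm. 6] certifies constraint satisfaction and practical stability on a sublevel set $\{V\le\bar c\}$ under hypotheses that include

$$L_V\,\bar d\sum_{l=0}^{M-1}L_g^l<\bar c-\rho(\bar c).\tag{1}$$

Here $\bar d$ bounds the one-step model error, $\rho$ is the decay rate of the fs-CLF $V$, and $L_V,L_g$ are Lipschitz constants of $V$ and of the dynamics. The same condition is kept when the model is updated from closed-loop data [1, Prop. 5]. For unstable plants, the admitted error is exponentially small in $M$.

The question is whether a better controller can avoid this loss. Condition (1) adds the errors of successive steps as if they were unrelated. A model error, however, is a fixed function. A block may revisit a state so that the errors cancel, and it may use its intermediate steps to collect data. We quantify both effects for the fully actuated plant $x^+=ax+u+f(x)$, with the block length regarded as prescribed.

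The closest earlier results concern the capability of feedback. For $M=1$ and scalar plants with bounded disturbances, Xie and Guo [3] show that the critical Lipschitz constant is $3/2+\sqrt2$. Liu [4] establishes a threshold in each dimension and determines its behavior in high dimension. For sampled-data feedback of scalar continuous-time plants, possibility and impossibility bounds are surveyed in [5]. We borrow two ideas from this literature: prediction from the nearest recorded state, and construction of the unknown map along the trajectory. For $M=1$ the known pole is removed by the input and plays no role. In our setting its size, sign and arithmetic nature all affect the answer.

The nesting of error-cancelling sequences is familiar from concatenated dynamical decoupling in quantum control [6]. Here the error is an arbitrary Lipschitz map, and we prove that our nesting gives the optimal exponent among all deterministic block controllers. The golden ratio enters as it does in the work of Odlyzko and Poonen [7] on polynomials with coefficients $0$ and $1$. Our bound on the depth of the nesting uses Dimitrov's proof of the Schinzel–Zassenhaus conjecture [8].

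Let $\ell_M^\star$ be the supremum of the Lipschitz constants that one deterministic controller can tolerate, given exact measurements. For fixed $n$, fixed real $a$ with $|a|>1$, and large $M$, we prove

$$c\,|a|^{-M/m(a)}\le\ell_M^\star\le M^9|a|^{-M/m(a)},\qquad m(a)\in\{1,2,3,4\}.$$

Thus the exponential rate in (1) can be improved exactly when $-\varphi\le a<-1$, and never beyond $|a|^{-M/4}$. For all other $a$ we prove

$$\ell_M^\star\sim\frac1{\kappa\,|a|^{M-1}}\left(\frac{nM^2\ln|a|}{2\theta_n\ln M}\right)^{1/n},$$

where $\kappa=\kappa(a)$ is explicit and $\theta_n$ is the sphere-covering density of $\mathbb R^n$. The orders $m=1,2,3$ all occur. We leave open whether $m=4$ does.

## II. Preliminaries

### A. Notation

Let $\mathbb N=\{0,1,\dots\}$ and $\varphi=(1+\sqrt5)/2$. The norm is Euclidean and $\mathbb B(z,R)$ is a closed ball. The positive constants $c,C$ may change from line to line. They depend only on $a$, $n$ and, in Section VI, a fixed number $\eta$. The same applies to the phrase "$M$ large" and to $o(1)$ terms as $M\to\infty$.

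Let $N(R)$ be the least number of closed unit balls that cover $\mathbb B(0,R)$. By projection, their centers may be taken in $\mathbb B(0,R)$. We use the standard facts [9]

$$R^n\le N(R)\le(3R)^n\quad(R\ge1),\qquad \lim_{R\to\infty}N(R)/R^n=\theta_n,$$

where $\theta_n$ is the least density of a covering of $\mathbb R^n$ by equal balls. For example, $\theta_1=1$ and $\theta_2=2\pi/\sqrt{27}$. We also use two elementary observations.

- **(F1)** Fewer than $P$ balls of radius $R/P$ cannot cover a ball of radius $R$.
- **(F2)** A finite sum of Lipschitz maps on $\mathbb R^n$ is $L$-Lipschitz if, at each point, the constants of the terms whose closed supports contain that point add up to at most $L$.

The *cone* with center $z$ and radius $r$ is $\chi(x)=\max\{0,1-\|x-z\|/r\}$. For $v\in\mathbb R^n$, the map $v\chi$ is $(\|v\|/r)$-Lipschitz.

### B. System description and block controllers

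Consider

$$x(t+1)=ax(t)+u(t)+f(x(t)),\qquad x(t),u(t)\in\mathbb R^n,\tag{2}$$

where $a\in\mathbb R$ is known and $b:=|a|>1$. The unknown map $f$ belongs to the class $\mathcal F_\ell$ of $\ell$-Lipschitz maps $\mathbb R^n\to\mathbb R^n$ with $f(0)=0$. Block $k$ consists of the times $kM,\dots,kM+M-1$.

**Definition 1.** A *block controller* is a sequence of maps, the $k$th of which assigns the $M$ inputs of block $k$ to the history $(x(0),\dots,x(kM))$. The maps may depend on $a,n,M,\ell$.

Write

$$\xi_k=x(kM),\qquad Z_k=\{0\}\cup\{x(t):t<kM\}.$$

At time $kM$ the controller knows $f$ on $Z_k$. Definition 1 covers finite-step feedback combined with any deterministic rule for updating the model.

**Definition 2.** The constant $\ell$ is *tolerable* if there are a block controller, $\Gamma\ge1$ and $\gamma\in(0,1)$ such that $\|x(t)\|\le\Gamma\gamma^t\|x(0)\|$ for all $f\in\mathcal F_\ell$, all $x(0)$ and all $t$. It is *destabilizing* if, for every block controller and every $x(0)\ne0$, some $f\in\mathcal F_\ell$ gives $\|\xi_k\|\to\infty$.

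All our upper bounds exhibit destabilizing constants. They therefore also exclude practical stability and the satisfaction of any compact state constraint.

### C. Perturbation of a block

**Lemma 1.** Let $e_0=0$ and $e_{j+1}=ae_j+\omega_j+\zeta_j$, where $\|\zeta_j\|\le L\|e_j\|$ and $ML\le1$. Then, for $j\le M$,

$$\Big\|e_j-\sum_{t<j}a^{j-1-t}\omega_t\Big\|\le3ML\sum_{t<j}b^{j-1-t}\|\omega_t\|.$$

*Proof.* For $i\le M$ we have $\|e_i\|\le\sum_{t<i}(b+L)^{i-1-t}\|\omega_t\|\le3\sum_{t<i}b^{i-1-t}\|\omega_t\|$. The vector on the left-hand side equals $\sum_{i<j}a^{j-1-i}\zeta_i$. Substitution gives the claim. ∎

Fix an initial state and $M$ inputs. Let $p_0,\dots,p_M$ be the trajectory for a map $f$, and let $x_0,\dots,x_M$ be the trajectory for $f+\psi$. Suppose that $f+\psi$ is $2\ell$-Lipschitz and $2M\ell\le1$. Lemma 1 with $\omega_t=\psi(p_t)$ gives

$$\|x_j-p_j\|\le Cb^M\sup\|\psi\|.\tag{3}$$

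If $\psi=v\chi$, where $0\le\chi\le1$ and $\chi(p_t)=0$ for $t<i$, it also gives

$$\|x_j-p_j-s_jv\|\le CM\ell\,b^{j-i}\|v\|,\qquad s_j:=\sum_{t<j}a^{j-1-t}\chi(p_t).\tag{4}$$

Both impossibility proofs use the following scheme. Fix a controller and $x(0)\ne0$, and set $f_0=0$. In block $k$ the controller selects its inputs. The trajectory $p_0=\xi_k,\dots,p_M$ that these inputs produce for $f_k$ is called the *plan*. We then choose $f_{k+1}\in\mathcal F_\ell$ equal to $f_k$ on $Z_k$, and generate the block with $f_{k+1}$.

If the supports of $f_{k+1}-f_k$ leave every bounded set, then $f=\lim f_k$ belongs to $\mathcal F_\ell$ and equals $f_{k+1}$ on $Z_{k+1}$. The constructed sequence is then the closed-loop trajectory for this single map $f$.

## III. The Model-Error Margin Problem

**Problem 1.** Determine the behavior of $\ell_M^\star:=\sup\{\ell:\ell\text{ is tolerable}\}$ as $M\to\infty$.

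**Remark 1.** Apply (1) to the class $\mathcal F_\ell$ with the nominal model $ax+u$. At a state $\xi$ with $V(\xi)=\bar c$ we have $\bar c\le L_V\|\xi\|$ and $\bar d\ge\ell\|\xi\|$. Since $L_g\ge b$, condition (1) requires $\ell<(b-1)/(b^M-1)$.

Call $T\subseteq\mathbb N$ *$\nu$-separated* if its distinct elements differ by at least $\nu$. Call a finite set $T$ *null* if $0\in T$ and $\sum_{t\in T}a^{-t}=0$.

**Definition 3.** For $a>1$ put $m(a)=1$. For $a<-1$ put $\nu_1=1$ and

$$\nu_{k+1}=\nu_k+\min\{\max T:\ T\text{ is null and }\nu_k\text{-separated}\},\tag{5}$$

with $\min\emptyset=\infty$. The *cancellation order* $m=m(a)$ is the least $m\ge1$ such that $b^{\nu_m+1}>b+1$.

Since $\nu_{k+1}\ge2\nu_k$, the order is finite. For $k\le m-2$ the minimum in (5) is attained, and we denote a minimizer by $T_k$.

**Proposition 1.**

1. $m(a)=1$ if and only if $a>1$ or $a<-\varphi$.
2. The set $\{a:m(a)\ge3\}$ is infinite, consists of algebraic integers, and accumulates only at $-1$.
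3. $m(a)\le4$ for every $a$.

*Proof.* Statement 1 holds because $b^2>b+1$ is equivalent to $b>\varphi$.

For $k\le m-2$, the monic polynomial $P_k(z)=\sum_{t\in T_k}z^{\max T_k-t}$ vanishes at $a$. If $m\ge3$, then $\deg P_1=\nu_2-1$ and $b^{\nu_2}<2$. When $b$ is bounded away from $1$, there are only finitely many such polynomials.

To obtain infinitely many examples, take an odd $h\ge11$, $T=\{0,h-2,h,2h\}$ and $a=-e^\tau$. Then

$$e^{h\tau}\sum_{t\in T}a^{-t}=2\cosh(h\tau)-1-e^{2\tau}.$$

This is negative for small $\tau>0$. At $\tau=3/h^2$ it is at least $1+9/h^2-e^{6/h^2}>0$. At a zero between these values, $\nu_2\le2h+1$ and $b^{\nu_2+1}\le e^{6(h+1)/h^2}<2$, so $m\ge3$. The corresponding poles tend to $-1$. This proves statement 2.

For statement 3, let $k\le m-2$. Since $b>1$, the polynomial $P_k$ has at least three terms. If $P_k(z)=z^u+z^v+1$ with $u>v\ge1$, then $b^u=b^v+1\ge b+1$. This contradicts $b^u<b^{\nu_{k+1}+1}\le b+1$. Hence

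$$|T_k|\ge4,\qquad\nu_{k+1}\ge4\nu_k\qquad(k\le m-2).\tag{6}$$

Suppose $m\ge5$. Then $a\in(-2,-1)$ is an algebraic integer of degree $d$ with $1<d<\nu_2$. Each conjugate $z$ of $a$ is a zero of $P_3$, whose exponents are $\nu_3$-separated. If $|z|>1$, this gives $1<\sum_{j\ge1}|z|^{-j\nu_3}$, that is, $|z|^{\nu_3}<2$. By (6), $\nu_3>4d$. Thus all conjugates satisfy $|z|<2^{1/(4d)}$.

Dimitrov's theorem [8, Thm. 1] states that a monic irreducible non-cyclotomic integer polynomial of degree $d>1$ has a zero of modulus at least $2^{1/(4d)}$. Applied to the minimal polynomial of $a$, it gives a contradiction. ∎

The next lemma explains the inequality in Definition 3. Its case $\nu=1$ corresponds to the results on real zeros in [7].

**Lemma 2.** Let $a<-1$ and let $\nu\ge1$ be an integer.

1. If $b^{\nu+1}\le b+1$, there is a $\nu$-separated set $T\ni0$ for which
$$y_t:=\sum_{s\in T,\ s<t}a^{t-s}\tag{7}$$
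is bounded on $\mathbb N$.
2. If $b^{\nu+1}>b+1$, there is $\mu<1$ such that $\sum_{t\in T,\ t\text{ odd}}b^{-t}\le\mu$ for every $\nu$-separated set $T\ni0$.

*Proof.* Let $\nu'$ be the odd and $\nu''$ the even member of $\{\nu,\nu+1\}$. Put $A=1/(1-b^{-\nu''})$ and $\mu=Ab^{-\nu'}$. Then $b^{\nu+1}\le b+1$ is equivalent to $\mu\ge1$. The odd elements of a $\nu$-separated set containing $0$ are at least $\nu'$ and differ by at least $\nu''$. This proves statement 2.

For statement 1, construct $T$ starting at $t=0$, keeping $y_t$ in $I=[-A,A/b]$ at each time that is examined.

- If $y_t>0$, omit $t$ and pass to $t+1$. Then $y_{t+1}=-by_t\in I$.
- If $y_t\le0$, include $t$ and pass to $t+\nu$. Then $y_{t+\nu}=a^\nu(y_t+1)$, where $y_t+1\in[1-A,1]\subseteq[-Ab^{-\nu''},Ab^{-\nu'}]$. For either parity of $\nu$, multiplication by $a^\nu$ maps the last interval onto $I$.

Since $y_0=0$, we have $0\in T$. At the skipped times, $|y_t|\le b^\nu(A+1)$. ∎

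## IV. Cancellation of the Model Error without Data

**Theorem 1.** There is $c>0$ with the following property. For every $M\ge1$ there are bits $\beta_0=1,\beta_1,\dots,\beta_M=0$ such that the inputs

$$u_j=(\beta_{j+1}-a\beta_j)\,\xi,\qquad0\le j<M,\tag{8}$$

applied from $x_0=\xi$, give

$$\|x_M\|\le\tfrac12\|\xi\|,\qquad\|x_j\|\le\tfrac32\|\xi\|\quad(j<M)$$

for all $\xi$ and all $f\in\mathcal F_\ell$ with $\ell\le c\,b^{-M/m(a)}$. In particular, such $\ell$ is tolerable.

*Proof.* Assume $\ell\le1$. The error $e_j=x_j-\beta_j\xi$ satisfies

$$e_0=0,\qquad e_{j+1}=ae_j+f(\beta_j\xi+e_j).\tag{9}$$

For a word $w$ of $\nu$ bits, let $G_w$ be the composition of the corresponding $\nu$ maps in (9). Induction on $\nu$ gives

$$\|G_w(e)-G_w(0)-a^\nu e\|\le\big((b+\ell)^\nu-b^\nu\big)\|e\|.\tag{10}$$

Given a $\nu$-separated set $T\ni0$, form a bit sequence $T*w$ by starting a copy of $w$ at each element of $T$ and writing zeros elsewhere. Call $t$ a *cut* if there is no $s\in T$ with $s<t<s+\nu$. At a cut put $z_t=a^{-\nu}y_tG_w(0)$, with $y_t$ as in (7).

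Across a copy of $w$ we have $z_{t+\nu}=a^\nu z_t+G_w(0)$. Across an inserted zero we have $z_{t+1}=az_t$, and the map in (9) fixes the origin. Suppose that $|y_t|\le C$ on the range considered. For consecutive cuts $t$ and $t+l$, inequality (10) yields

$$\|e_{t+l}-z_{t+l}\|\le(b+\ell)^l\|e_t-z_t\|+C\ell\|G_w(0)\|.$$

Hence, at every cut in that range,

$$\|e_t-z_t\|\le C\ell(b+\ell)^t\|G_w(0)\|.\tag{11}$$

Let $w_1=(1)$. For $k\le m-2$, let $w_{k+1}$ consist of the first $\nu_{k+1}$ bits of $T_k*w_k$. These words depend only on $a$. Since $T_k$ is null, $z_t=0$ at the cut $t=\nu_{k+1}$. Thus (11) and induction give

$$\|G_{w_k}(0)\|\le C\ell^k\|\xi\|\qquad(k\le m-1).$$

If $m\ge2$, take $\beta_0,\dots,\beta_{M-1}$ from $T*w_{m-1}$, where $T$ is supplied by Lemma 2(1) with $\nu=\nu_{m-1}$. If $m=1$, take the bits $1,0,0,\dots$. In both cases,

$$\|e_t\|\le C\big(\ell+\ell^m(b+\ell)^t\big)\|\xi\|\qquad(t\le M).$$

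For $m=1$ this is immediate from (9). For $m\ge2$ it follows from (11) at the cuts, and from fewer than $\nu_{m-1}$ further applications of (9) between them. Note that $e_M$ does not depend on $\beta_M$.

If $\ell\le cb^{-M/m}$ with $c\le1$, then $M\ell\le C$ and $(b+\ell)^M\le Cb^M$. For small $c$ we obtain $\|e_t\|\le\|\xi\|/2$ for all $t\le M$. ∎

**Remark 2.** The norm is thus a common fs-CLF for the whole class. Since $\|u_j\|\le(1+b)\|\xi\|$, state and input constraints with the origin in their interiors are satisfied on a ball of initial states that does not depend on $M$.

## V. Limits of Cancellation

We now show that no block controller improves the exponent in Theorem 1. In this section $m\ge2$, and

$$\lambda=M^5b^{-M/m},\qquad\ell=M^4\lambda.$$

The following lemma uses $m-1$ perturbations to make returns to the initial state sparse. One further perturbation then cannot be cancelled.

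**Lemma 3.** Let $M$ be large. Fix $f\in\mathcal F_\ell$, a state $\xi$, a block of inputs, $D>0$, and a set $Y$ of fewer than $M^4-M$ points. There is a sum $\psi$ of $m$ maps, each $\lambda$-Lipschitz and supported in $\mathbb B(\xi,D/2)$, such that the trajectory from $\xi$ for $f+\psi$ satisfies

$$\operatorname{dist}\big(x_M,\,Y\cup\{x_0,\dots,x_{M-1}\}\big)\ge4D.$$

*Proof.* Let $\nu\le\nu_m$ be the least positive integer with $b^{\nu+1}>b+1$, and take $\mu$ from Lemma 2(2). Fix $J$ with $\mu+\sum_{t>J}b^{-t}<1$.

We prove the following by induction on $k=1,\dots,m$. After adding $k-1$ maps, there is a radius $r_k\in[c\lambda^{k-1}D,\,D/2]$ for which the current trajectory $(p_t)$ has a $\nu_k$-separated return set

$$\{t\le J:\|p_t-\xi\|<r_k\}.$$

For $k=1$ take $r_1=D/2$.

Assume the claim for some $k<m$. Divide $[r_k/2,r_k]$ into $J+1$ intervals of equal length $\Delta$. The interior $(\varrho,\varrho+\Delta)$ of one of them contains none of the numbers $\|p_t-\xi\|$, $t\le J$. Let $\chi$ equal $1$ for $\|x-\xi\|\le\varrho$, equal $0$ for $\|x-\xi\|\ge\varrho+\Delta$, and be affine in $\|x-\xi\|$ in between.

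For $t\le J$, the values $\chi(p_t)$ form the indicator of a $\nu_k$-separated set $S$. The numbers $s_t$ in (4), $t\le J$, therefore belong to a finite set that depends only on $a$. The nonzero ones have modulus at least some $c_0>0$, and there are at most $J$ of them. By (F1) there is $v$ with $\|v\|\le\lambda\Delta$ such that

$$\|p_t+s_tv-\xi\|\ge\frac{c_0\lambda\Delta}{J+1}=:2r_{k+1}\qquad\text{whenever }t\le J,\ s_t\ne0.$$

Add $v\chi$, and let $(x_t)$ be the new trajectory. For $t\le J$ the error in (4) is at most $CM\ell\lambda\Delta<r_{k+1}$. Hence $\|x_t-\xi\|<r_{k+1}$ implies both $s_t=0$ and $\|p_t-\xi\|<2r_{k+1}\le\varrho$. In particular, $t\in S$.

If $t<t'$ are two such times, then

$$0=s_{t'}-a^{t'-t}s_t=\sum_{u\in S\cap[t,t')}a^{t'-1-u}.$$

Thus $(S\cap[t,t'))-t$ is null and $\nu_k$-separated. Moreover, $t'\in S$ exceeds the last element of $S\cap[t,t')$ by at least $\nu_k$. By (5), $t'-t\ge\nu_{k+1}$. This completes the induction.

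Now let $\chi$ be the cone with center $\xi$ and radius $r_m$, and form $s_j$ from the current trajectory $(p_t)$. Lemma 2(2) gives

$$\frac{s_M}{a^{M-1}}=\sum_{t<M}a^{-t}\chi(p_t)\ge1-\mu-\sum_{t>J}b^{-t}>0.$$

Also $|s_j-a^{j-M}s_M|\le1/(b-1)$. Hence $|s_M|$ and all $|s_M-s_j|$ with $j<M$ are at least $cb^M$. Each of the affine maps

$$v\mapsto p_M+s_Mv-y\quad(y\in Y),\qquad v\mapsto p_M-p_j+(s_M-s_j)v\quad(j<M)$$

has one zero. By (F1), choose $v$ with $\|v\|\le\lambda r_m$ at distance at least $\lambda r_m/M^4$ from all these zeros, and add $v\chi$. By (4), the distance in the statement is at least

$$(cM^{-4}-CM\ell)\,b^M\lambda r_m\ge cM^{5m-4}D\ge4D.\qquad∎$$

Lemma 3 cannot simply be repeated, because the controller might collect data far away in advance. The second case in the next proof turns any such excursion against it.

**Theorem 2.** If $m(a)\ge2$, then $M^9b^{-M/m(a)}$ is destabilizing for all large $M$.

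*Proof.* Use the scheme of Section II-C. Put $W=b^{M^2}$, $H=\lceil\log_2W\rceil+4$ and $D_0=\|x(0)\|$. We maintain

$$\operatorname{dist}(\xi_k,Z_k)\ge D_k,\qquad Z_k\subseteq\mathbb B(0,WD_k),\qquad D_{k+1}\ge2D_k.\tag{12}$$

The increment $f_{k+1}-f_k$ will be a sum of at most $M$ maps. Each is $\lambda$-Lipschitz, vanishes on $Z_k$, and is supported in the shell

$$D_k/2\le\|x\|\le2WD_{k+1}.\tag{13}$$

Shells whose indices differ by at least $H$ are disjoint. Since $HM\le M^4$, observation (F2) gives $f_k\in\mathcal F_\ell$ for all $k$.

Consider block $k$. Let $Y$ consist of the origin and the states of the preceding $H$ blocks, so that $|Y|\le CM^3$. By (12), the other points of $Z_k$ lie in $\mathbb B(0,D_k)$. Therefore

$$\operatorname{dist}(x,Z_k)\ge\operatorname{dist}(x,Y)-D_k\qquad\text{for all }x.\tag{14}$$

Let $(p_j)$ be the plan and $R=\max_{j<M}\|p_j\|$.

*Case 1: $R\le\frac32WD_k$.* Apply Lemma 3 with $\xi=\xi_k$ and $D=D_k$, and set $D_{k+1}=2D_k$. By (3), the states move by at most $Cb^MD_k\le WD_k/2$. Together with (14), this gives (12) at the next index. The ball $\mathbb B(\xi_k,D_k/2)$ misses $Z_k$ and lies in (13).

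*Case 2: $R>\frac32WD_k$.* Then $R-WD_k>R/3$. Hence some $p_i$ with $i<M$ has distance at least $R/(3M)$ from $Z_k\cup\{p_0,\dots,p_{i-1}\}$. Put

$$\varrho_j=\frac{R}{3M}\,b^{-(j-i)M/2}\quad(i\le j\le M),\qquad D_{k+1}=\varrho_M\ge\frac{R}{3M\sqrt W}\ge2D_k.$$

We modify the map successively for $j=i,\dots,M-1$. Suppose that the current state $x_j$ has distance at least $\varrho_j$ from $Z_k\cup\{x_0,\dots,x_{j-1}\}$. Add $v\chi$, where $\chi$ is the cone with center $x_j$ and radius $\varrho_j/2$, and $\|v\|\le\lambda\varrho_j/2$. This leaves $x_0,\dots,x_j$ unchanged and translates $x_{j+1}$ by $v$. By (F1), we can arrange

$$\operatorname{dist}\big(x_{j+1},Y\cup\{x_0,\dots,x_j\}\big)\ge\frac{\lambda\varrho_j}{2M^4}\ge2\varrho_{j+1}.$$

By (14), the supposition now holds at $j+1$. At the end, $\operatorname{dist}(\xi_{k+1},Z_{k+1})\ge D_{k+1}$.

By (3), the states of the block have norm at most $Cb^MR\le WD_{k+1}$. Each cone is centered at one of these states, whose norm is at least $\varrho_j\ge D_k$. Its support therefore lies in (13).

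In both cases the construction continues, and $\|\xi_k\|\ge2^kD_0$. ∎

## VI. Data Collection and the Exact Asymptotic Margin

Now let $m(a)=1$. Put $\beta_0=1$. For $t\ge1$, put $\beta_t=1$ if $a^t<0$ and $\beta_t=0$ otherwise. Define

$$\kappa=\sum_{t\ge0}\beta_ta^{-t}=\begin{cases}1,&a>1,\\[2pt]1-\dfrac{b}{b^2-1},&a<-\varphi,\end{cases}\qquad K=\kappa\ell b^{M-1},\qquad\Lambda=\frac{nM^2\ln b}{2\ln M}.$$

In both cases $\kappa>0$.

**Theorem 3.** Let $a>1$ or $a<-\varphi$, and fix $\eta\in(0,1)$. For all large $M$,

1. $\ell$ is tolerable if $\theta_nK^n\le(1-\eta)\Lambda$;
2. $\ell$ is destabilizing if $\theta_nK^n\ge(1+\eta)\Lambda$.

Consequently, $\ell_M^\star\sim\kappa^{-1}b^{1-M}(\Lambda/\theta_n)^{1/n}$.

The two quantities in the theorem have simple meanings. A state at distance $D$ from the data has an endpoint uncertainty of radius about $KD$. To stop further growth, the data must cover this ball at resolution $D$, which takes about $\theta_nK^n$ points. About $\Lambda$ such points can be collected before the uncertainty outgrows that scale.

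By monotonicity in $\ell$, we may assume equality in each statement. Then $\ell$ is exponentially small, $K\le M^2$, and $\ln K\sim(2/n)\ln M$.

### A. A controller that attains the margin

Put $h=\lceil M/\ln M\rceil$. Suppose that $\operatorname{dist}(\xi_k,Z_k)\le D$. A *block at scale $D$* uses reference points

$$p_j=\beta_j\xi_k\ \ (j<h),\qquad\|p_j\|\le b^jD/M^2\ \ (h\le j<M-h),\qquad p_j=0\ \ (M-h\le j\le M)$$

and the inputs $u_j=p_{j+1}-ap_j-f(z_j)$. Here $z_j$ is a point of $Z_k$ nearest to $p_j$, with a fixed rule for ties. For $h\le j<M-h$ we say that $p_j$ is *probed in slot $j$*. Unused slots receive the origin.

**Lemma 4.** There is $K'=(1+o(1))K$ such that, for large $M$, every block at scale $D$ satisfies

$$\|x_j-p_j\|\le K'D\quad(j\le M),\qquad\|x_j-p_j\|\le D/M\quad(j<M-h).$$

*Proof.* Apply Lemma 1 to $e_j=x_j-p_j$, with $\omega_j=f(p_j)-f(z_j)$ and $L=\ell$. For $j<h$ we have $\omega_j=\beta_j\omega_0$ and $\|\omega_0\|\le\ell D$. For $j\ge h$ we have $\|\omega_j\|\le\ell b^jD/M^2$, because $0\in Z_k$. Hence $\|e_j\|\le CKb^{h-M}D$ for $j<h$, and

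$$\|e_j\|\le\big(\kappa+Cb^{-h}+M^{-1}+CM\ell\big)\,\ell b^{j-1}D=(1+o(1))Kb^{j-M}D$$

for $j\ge h$. Since $Kb^{-h}=o(1/M)$, both bounds follow. ∎

An *$r$-net* of a ball is a subset that comes within distance $r$ of each point of the ball. Put

$$q=6K'h^{-1/n},\qquad k_0=\lfloor M/\log_bq\rfloor,$$

so that $\ln q\sim(\ln M)/n$. Since $N(2K'/q)\le h$, the ball $\mathbb B(0,K')$ has a $(q/2)$-net with at most $h$ points.

**Algorithm 1: Data collection in advance**

*Input Data:* A $(q/2)$-net $\mathcal N_0$ of $\mathbb B(0,K')$ with at most $h$ points, a smallest $(1-3/M)$-net $\mathcal N$ of the same ball, and the scales $D_k=q^k\|x(0)\|$.

1. For $k=0,\dots,k_0-1$, run a block at scale $D_k$. Probe $D_k\mathcal N_0$ in the slots $h\le j<2h$. Probe points of $D_{k_0}\mathcal N$ that have not yet been probed in the slots
$$2h+(k_0-k)\log_bq\le j<M-h.\tag{15}$$
2. Set $D=D_{k_0}$.
3. Put $D'=(1-1/M)D$. Run $|\mathcal N|$ blocks at scale $D$, probing the points of $D'\mathcal N$ one per block. Replace $D$ by $D'$ and repeat this step.

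*Proof of Theorem 3(1).* Since $b^h\ge M^2K'$, all probes satisfy the norm bounds of their slots. Initially $\operatorname{dist}(\xi_0,Z_0)=D_0$. In step 1, Lemma 4 gives $\|\xi_{k+1}\|\le K'D_k$, and hence

$$\operatorname{dist}(\xi_{k+1},Z_{k+1})\le(q/2+1/M)D_k\le D_{k+1}.$$

The scales used in step 1 are therefore valid. The total number of slots (15) is at least

$$\sum_{l=1}^{k_0}(M-3h-1-l\log_bq)=(1+o(1))\frac{M^2}{2\log_bq}=(1+o(1))\Lambda.$$

This exceeds $|\mathcal N|=(1+o(1))\theta_nK^n=(1-\eta+o(1))\Lambda$. Thus step 3 starts with two properties:

- the state is within $D$ of the data;
- every point of $\mathbb B(0,K'D)$ is within $(1-1/M)D$ of the data.

By Lemma 4, each block in this pass of step 3 ends in $\mathbb B(0,K'D)$, and so within $D'$ of the data. After the pass, every point of $\mathbb B(0,K'D')$ is within $(1-3/M)D'+D/M\le(1-1/M)D'$ of the data. Both properties therefore persist with $D'$ in place of $D$.

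The scale is proportional to $\|x(0)\|$ and decreases by the factor $1-1/M$ every $|\mathcal N|$ blocks. The states in a block are bounded by its scale times a number that depends only on $a,n,M,\ell$. This is the estimate of Definition 2. ∎

### B. No controller exceeds the margin

**Lemma 5.** Let $i<M$ and $\chi_t\in[0,1]$, with $\chi_i=1$ and $\chi_t=0$ for $t<i$. Then $s_j=\sum_{t<j}a^{j-1-t}\chi_t$ satisfies

$$|s_M|\ge\kappa b^{M-1-i},\qquad|s_M-s_j|\ge(1-1/b)\,\kappa b^{M-1-i}\quad(j<M).$$

*Proof.* Since $s_j=0$ for $j\le i$, we may shift time and assume $i=0$ and $j\ge1$. The first bound follows from $\sum_{t<M}a^{-t}\chi_t\ge\kappa$. Next,

$$\frac{s_M-s_j}{a^{M-1}}=(1-a^{j-M})\sum_{t<j}a^{-t}\chi_t+\sum_{j\le t<M}a^{-t}\chi_t.$$

As $1-a^{j-M}\ge1-1/b>0$, this is smallest for $\chi_t=\beta_t$. With $\tau_j=-\sum_{t\ge j}\beta_ta^{-t}\ge0$, the minimum equals

$$(1-a^{j-M})\kappa+(\tau_M-a^{j-M}\tau_j).$$

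The last bracket is zero if $a>1$ or if $M-j$ is even, and it is nonnegative otherwise. ∎

*Proof of Theorem 3(2).* Fix $\varepsilon>0$ with $(1+2\varepsilon)^n<1+\eta$. In this proof, set

$$\sigma=1+\varepsilon,\quad q=\Big(\frac{M}{\ln^5M}\Big)^{1/n},\quad H=\Big\lceil\frac{2M\ln b}{\ln\sigma}\Big\rceil,\quad\ell'=\frac{\ell}{1+H/M^2},\quad K'=\kappa\ell'b^{M-1}.$$

Then $K'\sim K$, and $q\ge\sigma$ for large $M$. Use the scheme of Section II-C with $D_0=\|x(0)\|/3$. We construct numbers $E_k\ge D_k$ and $D_{k+1}\in\{\sigma E_k,qE_k\}$ such that

$$\operatorname{dist}(\xi_k,Z_k)\ge D_k,\qquad\operatorname{dist}\big(\xi_k,\{0,\xi_0,\dots,\xi_{k-1}\}\big)>2D_k.\tag{16}$$

Write $\delta(t)=\operatorname{dist}(x(t),\{0,x(0),\dots,x(t-1)\})$. Following nearest predecessors back to the origin shows that $\|x(t)\|\le\sum_{s\le t}\delta(s)$.

*Step 1: Choice of a cone.* Assume (16) at $k$, and let $(p_j)$ be the plan. Put

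$$r_j=\operatorname{dist}\big(p_j,Z_k\cup\{p_0,\dots,p_{j-1}\}\big),\qquad E_k=\max\Big\{D_k,\ \max_{j<M}\frac{r_j}{2M^2b^j}\Big\}.$$

- If $E_k=D_k$, put $i=0$ and let $\chi$ be the cone with center $\xi_k$ and radius $D_k$. Call it *steep*.
- Otherwise let $i$ attain the inner maximum, and let $\chi$ be the cone with center $p_i$ and radius $r_i/2=M^2b^iE_k$. Call it *flat*.

We will take $f_{k+1}=f_k+v\chi$ for some $v$ with

$$\|v\|\le\ell'b^iE_k.\tag{17}$$

The added term has Lipschitz constant at most $\ell'$ in the steep case and $\ell'/M^2$ in the flat case. It vanishes on $Z_k\cup\{p_0,\dots,p_{i-1}\}$, so $p_i$ remains a state of the block. Its support lies in $D_k\le\|x\|\le2\|p_i\|$. For every $v$ in (17), estimate (4) gives

$$\|x_j-p_j-s_jv\|\le CM\ell KE_k\le E_k/M,\qquad\|x_j-p_j\|\le CKE_k.\tag{18}$$

Consequently,

$$\delta(kM+j)\le r_j+CKE_k\le M^3b^jE_k\qquad(0\le j<M).\tag{19}$$

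The same estimate holds for the earlier blocks. For $k\ge H$ we have $D_k\ge\sigma^HE_{k-H}\ge b^{2M}E_{k-H}$, and therefore

$$\sum_{t\text{ in blocks }0,\dots,k-H}\delta(t)\le CM^3b^ME_{k-H}\le D_k/M^4.\tag{20}$$

The cones of those blocks are thus supported in $\mathbb B(0,2D_k/M^4)$ and do not meet the new one. By (16), the steep cones have disjoint supports. Each point lies in at most one steep and at most $H$ flat supports, so (F2) gives $f_{k+1}\in\mathcal F_\ell$.

*Step 2: Counting the useful data.* Call a time $t<kM$ *active* for block $k$ if $\delta(t)>E_k/M^4$. By (20), all active times lie in the preceding $H$ blocks. The sum of $\delta(t)$ over the inactive times is at most $(HM+1)E_k/M^4\le E_k/M$. Following nearest predecessors, we obtain

$$\text{every point of }Z_k\text{ is within }E_k/M\text{ of the origin or of an active state.}\tag{21}$$

Call block $k$ *crowded* if more than $M\ln^3M$ active times satisfy $\delta(t)\le M^3E_k$. Put $\varrho=\sigma$ if the block is crowded and $\varrho=q$ otherwise. Set $D_{k+1}=\varrho E_k$.

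Few blocks are crowded. The numbers $E_l$ grow at least by the factor $\sigma$, so a given time satisfies $E_l/M^4<\delta(t)\le M^3E_l$ for at most $C\ln M$ indices $l$. At most $2HM$ times are active for some block $l$ with $k-H\le l<k$. The number of crowded blocks in this range is therefore at most an integer $G$ with

$$G\le\frac{2HM\cdot C\ln M}{M\ln^3M}\le\frac{CM}{\ln^2M}.$$

It follows that $E_k\ge q^{d-G}E_{k-d}$ for $1\le d\le\min\{H,k\}$. By (19), the time $(k-d)M+j$ can be active for block $k$ only if $b^j>M^{-7}q^{d-G}$. With $M'=M+7\log_bM$, the number of active times is at most

$$GM+\sum_{l\ge1}\max\{0,M'-l\log_bq\}\le GM+\frac{M'^2}{2\log_bq}=(1+o(1))\Lambda.\tag{22}$$

*Step 3: Choice of the endpoint.* By Lemma 5, the points $y=p_M+s_Mv$ with $v$ in (17) include the whole ball $B=\mathbb B(p_M,K'E_k)$. Exclude $y$ if one of the following holds:

- (a) $\|y-x(t)\|\le(\varrho+\varepsilon)E_k$ for an active time $t$;
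- (b) $\|y-z\|\le3\varrho E_k$ for $z=0$ or for $z=\xi_l$ with $k-H<l\le k$;
- (c) $\|y-p_j-s_jv\|\le2\varrho E_k$ for some $j<M$.

Lemma 5 and $|s_M|\le Cb^{M-1-i}$ give $|1-s_j/s_M|\ge c$. Each condition (c) thus confines $y$ to a ball of radius $C\varrho E_k$. All the sets in (b) and (c) can be covered by $CM$ balls of radius $(\varrho+\varepsilon)E_k$.

Suppose the block is crowded. By (22), the excluded points are covered by $(1+o(1))\Lambda$ balls of radius $(1+2\varepsilon)E_k$. The number needed to cover $B$ is larger, namely

$$N\Big(\frac{K'}{1+2\varepsilon}\Big)=(1+o(1))\frac{1+\eta}{(1+2\varepsilon)^n}\,\Lambda.$$

Suppose the block is not crowded. The centers of the balls (a) that meet $B$ have mutual distances at most $4K'E_k\le M^3E_k$. All but the earliest satisfy $\delta(t)\le M^3E_k$, so there are at most $M\ln^3M+1$ of them. The excluded part of $B$ is covered by $2M\ln^3M$ balls of radius $(q+\varepsilon)E_k$. Covering $B$ requires at least $(K'/(q+\varepsilon))^n\ge cM\ln^4M$ such balls.

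In both cases some $y\in B$ is not excluded. Use the corresponding $v$. By (18) and (21), the state $\xi_{k+1}=x_M$ has distance at least $(\varrho+\varepsilon-2/M)E_k$ from $Z_k$. By (18) and (c), it has distance at least $(2\varrho-2/M)E_k$ from $x_0,\dots,x_{M-1}$. By (b) and (20), its distance from $\{0,\xi_0,\dots,\xi_k\}$ is at least $(3\varrho-2/M)E_k$.

This proves (16) at $k+1$. Since $D_k\ge\sigma^kD_0$, the supports leave every bounded set and $\|\xi_k\|\to\infty$. ∎

Theorems 1–3 and Proposition 1 give the following answer to Problem 1.

**Corollary 1.** For every $n\ge1$, every real $a$ with $|a|>1$, and all large $M$,

$$c\,|a|^{-M/m(a)}\le\ell_M^\star\le M^9|a|^{-M/m(a)}\le M^9|a|^{-M/4}.$$

**Remark 3.** For $m(a)=1$, a design that must decrease the norm in every block has the threshold $K=1+o(1)$. Indeed, Lemma 4 with $Z_k=\{0\}$ gives $\|x_M\|\le(1+o(1))K\|\xi\|$. Conversely, take the cone $\chi$ with center $\xi$ and radius $\|\xi\|$, and let $\|v\|=\ell\|\xi\|$. For any inputs, (4) and Lemma 5 give $\|x_M\|\ge(1-o(1))K\|\xi\|$ for one of the maps $f=\pm v\chi$.

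Learning improves on such a design by the factor $(1+o(1))(\Lambda/\theta_n)^{1/n}$. Algorithm 1 pays for this gain with a transient that is exponentially large in $M$.

## VII. Examples

*A positive pole.* For $n=1$ and $a=2$, Remark 1 limits the certificate (1) to $\ell<1/(2^M-1)$. Theorem 3 gives

$$\ell_M^\star\sim\frac{M^2}{2^M\log_2M}.$$

For $a=-2$ we have $\kappa=1/3$, and the margin is asymptotically three times as large.

*The golden pole.* For $a=-\varphi$ we have $m=2$. Lemma 2 produces the bits $1,1,0,1,0,1,\dots$, and the feedback (8) tolerates $\ell=c\varphi^{-M/2}$. For every fixed $a<-\varphi$, however close to $-\varphi$, the margin is $|a|^{-M}$ up to a polynomial factor.

*Third-order cancellation.* The function $b^7+b^{-7}-1-b^2$ is negative at $1.04$ and positive at $1.045$. Hence $z^{14}+z^9+z^7+1$ has a zero $a\in(-1.045,-1.04)$, for which $\{0,5,7,14\}$ is null. Then $\nu_2\le15$ and $b^{16}<2.03<b+1$, so $m\ge3$.

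The set $\{0,1,2,3\}$ is not null, so (6) gives $\nu_2\ge5$. If $m=4$, then (6) gives $\nu_3\ge20$, and Definition 3 requires $b^{21}\le b+1$. This fails because $b^{21}>2.2$. Thus $m=3$, and the margin of this plant is $|a|^{-M/3}$ up to a polynomial factor. By Proposition 1, every other pole sufficiently close to it has exponent $1/2$.
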